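\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks
\onecolumn
\begin{document}

\title{Zero--One Coded Linear Transforms with Optimum Threshold and Load for Linearly Many Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded computation protects a distributed linear transform against slow workers, or stragglers. With $n$ data blocks and $m=n+s$ workers, the diagonal code of Wang, Liu, Shroff and Yang attains the optimum recovery threshold $n$ and the optimum computation load $n(s+1)$. It draws its coefficients from a set of size $2n^2\binom{m}{n}$. Reed--Solomon codes reduce the coefficients to integers below $2m$. We introduce the \emph{path code} and prove that, over the reals, both optima are attained by a zero--one coding matrix whenever $n\ge Cs$, where $C$ is a large absolute constant. This range is best possible up to the value of $C$: for $n\ge2$, such a matrix requires $n\ge s$. For arbitrary $n$ and $s$ we attain both optima with integers at most $(m/n)^{C'}$, for an absolute constant $C'$, so bounded coefficients suffice whenever $s=O(n)$. The constructions are randomized. The resulting codes recover the output, in exact arithmetic, for every set of $s$ stragglers.
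\end{abstract}

\section{Introduction}

This paper studies the distributed computation of a linear transform $\mathbf{y}=\A\x$, where $\A\in\R^{r\times t}$ and $\x\in\R^t$. Such products dominate the cost of many algorithms in regression, dimensionality reduction and signal processing. If the rows of $\A$ are simply shared out among the workers, the job is only as fast as the slowest worker. Coding removes this dependence by making some of the results redundant~\cite{lee,dutta,yu}.

In the standard setting, $\A$ is split into $n$ row blocks, and each of $m=n+s$ workers multiplies one linear combination of the blocks by $\x$. The \emph{recovery threshold} is the number of results that always suffices for decoding. The \emph{computation load} is the total number of nonzero coefficients. Wang, Liu, Shroff and Yang~\cite{wang} showed that the threshold is at least $n$ and that tolerating $s$ stragglers requires load at least $n(s+1)$. Their main theorem states that the $s$-diagonal code attains both bounds with coefficients drawn from a set $S$ of size $|S|\ge 2n^2\binom mn$. For a single straggler they observed that $S=\{1\}$ is enough: the workers hold $\A_1,\A_1+\A_2,\ldots,\A_{n-1}+\A_n,\A_n$, and encoding uses additions only. This leads to our question.

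\emph{How small can the coefficient set of a code with optimum threshold and optimum load be? For how many stragglers is it enough to add blocks?}

Algebraic codes give a partial answer. The diagonal code whose columns list the coefficients of $(1+z)^s$ attains both bounds by Descartes' rule of signs, with entries at most $2^s$. So does a systematic Reed--Solomon code over a prime field, read over the integers, with entries below $2m$. Sparsest generator matrices with balanced or prescribed supports have been studied in depth~\cite{dau,lovett,yildiz}, and fields of size $O(m)$ suffice for all feasible supports~\cite{lovett,yildiz}. None of these bounds stays constant as $s$ grows. A second line of work obtains small coefficients without the load constraint. Fukshansky, Needell and Sudakov~\cite{fns}, Konyagin and Sudakov~\cite{ks}, and Karingula and Lovett~\cite{kl} use dense random matrices to make all maximal minors nonzero with bounded integer entries at constant rate. These are the results closest to ours. The all-ones convolutional code of~\cite{drv} uses additions only, but it subdivides the blocks and gives some workers more than a $1/n$ fraction of $\A$.

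We show that $S=\{1\}$ suffices for both optima whenever $n\ge Cs$, for an absolute constant $C$ (Theorem~\ref{thm:path}). For $n\ge2$ this is impossible when $n<s$, so the range has the right order. The support must differ from that of~\cite{wang}, because an $s$-diagonal code with $n\ge2$ needs at least $\sqrt s$ distinct coefficients (Theorem~\ref{thm:limits}).

We then cover all remaining parameters with a second random code, whose coefficients are integers at most $(m/n)^{C'}$ (Theorem~\ref{thm:all}). For $n\ge2$, a polynomial dependence on $m/n$ is necessary. Table~\ref{tab} compares the results. Our constants are large, and the contribution is to the fundamental limits of the problem; see Remark~\ref{rem:scope}.

\begin{table}[h]
\centering
\caption{Real codes with recovery threshold $n$ and computation load $n(s+1)$.}\label{tab}
\begin{tabular}{lll}
\toprule
Scheme & Range & Nonzero coefficients\\
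\midrule
$s$-diagonal code~\cite{wang} & all $n,s$ & from a set of size $2n^2\binom mn$\\
$1$-diagonal code~\cite{wang} & $s=1$ & all equal to $1$\\
Binomial diagonal code (folklore) & all $n,s$ & integers at most $2^s$\\
Lifted Reed--Solomon code (folklore) & all $n,s$ & integers below $2m$\\
Theorem~\ref{thm:path} & $n\ge Cs$ & all equal to $1$\\
Theorem~\ref{thm:all} & all $n,s$ & integers at most $(m/n)^{C'}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

We use the model of~\cite{wang}. The matrix $\A$ consists of $n$ row blocks $\A_1,\ldots,\A_n$ of equal size, and there are $m=n+s$ workers, with $n,s\ge1$. We write $\|\cdot\|_0$ for the number of nonzero entries and $e_i$ for the unit vectors. Logarithms are natural.

\begin{definition}\emph{(Coded computation strategy)}
A strategy is a matrix $\M=[m_{ij}]\in\R^{m\times n}$. Worker $i$ returns $\tilde\A_i\x$, where $\tilde\A_i=\sum_j m_{ij}\A_j$. The \emph{coefficient set} $S(\M)$ is the set of values of the nonzero entries of $\M$.
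\end{definition}

\begin{definition}\emph{(Optimum strategy)}
For $U\subseteq[m]$, let $\M^U$ consist of the rows indexed by $U$. The strategy has recovery threshold $n$ if $\M^U$ is invertible whenever $|U|=n$. It is \emph{optimum} if, in addition, its computation load $\|\M\|_0$ equals $n(s+1)$.
\end{definition}

Recovery threshold $n$ is equivalent to
\begin{equation}\label{eq:dist}
\|\M c\|_0\ge s+1\qquad\text{for all nonzero }c\in\R^n.
\end{equation}
In particular, every column of an optimum strategy has exactly $s+1$ nonzero entries and $n-1$ zeros.

\section{Path Code and its Optimality}

We first bound the coefficient set from below. We then define the path code and show that it reaches a single coefficient in a range of the best possible order.

\subsection{Fundamental Limits on the Coefficient Set}

\begin{theorem}\label{thm:limits}\emph{(Lower bounds)}
Let $n\ge2$, let $\M$ be optimum, and put $q=|S(\M)|$. Then
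\[
q\ge\max\left\{\frac{n(s+1)}{n^2+s},\ \sqrt{\frac{m}{3n}}\right\}.
\]
In particular, $q=1$ implies $s\le n$. If the supports of two columns share exactly $s$ rows, then $q^2-q+1\ge s$.
\end{theorem}

The first bound is a double count of Plotkin--Johnson type. The last statement applies to the $s$-diagonal code, in which column $j$ is supported on rows $j,\ldots,j+s$. It also applies to every systematic code.

\subsection{Path Code}

Let $s\ge2$ and $\rho=n/s$. Let $\Lambda\ge128$ be an absolute constant, to be fixed later, and let $k$ be the least odd integer with $k\ge\Lambda\log\rho$. Throughout this section $\rho$ is sufficiently large in terms of $\Lambda$. Put
\[
g=\lfloor n/k\rfloor-1,\qquad P=g+s+1,\qquad D=k(s-1)+2.
\]

\begin{definition}\emph{(Path code)}
Split the blocks into $g$ \emph{regular groups} of $k$ consecutive blocks and one \emph{last group}, which has between $k$ and $2k-1$ blocks.
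\begin{enumerate}
\item For each two consecutive blocks $j,j+1$ of the same group, a \emph{link worker} holds $\A_j+\A_{j+1}$. This uses $n-g-1$ workers. The other $P$ workers are \emph{shared workers}.
\item The two end blocks of each group have $s$ \emph{slots} each, and every other block has $s-1$ slots. A regular group thus has $D$ slots.
\item Independently for each group, map its slots to the shared workers by a uniformly random injection. A shared worker holds the sum of the blocks whose slots it receives.
\end{enumerate}
\end{definition}

The coding matrix has entries in $\{0,1\}$, and each column has exactly $s+1$ ones. The link workers follow the pattern of the $1$-diagonal code of~\cite{wang}. The next example shows their purpose here.

\textbf{Example 1:} Take $s=2$ and a group of three blocks. The link workers hold $\A_1+\A_2$ and $\A_2+\A_3$. The blocks have $2$, $1$ and $2$ slots, on five distinct shared workers. If both link workers respond, the master can express $\A_2\x$ and $\A_3\x$ through $\A_1\x$. The group then acts as a single unknown, with coefficients $(1,1,-1,1,1)$ on the five shared workers. Three columns of weight $3$ have merged into one column of weight $5$.

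In general, the \emph{merged column} of a run of consecutive blocks in a group is the alternating sum of their columns, starting with a plus sign and restricted to the shared workers. Since $k$ is odd,
\begin{equation}\label{eq:sum}
\text{the entries of the merged column of a regular group sum to }s+1.
\end{equation}

A single zero--one column of weight $s+1$ has only $\binom m{s+1}$ possible values, which leaves almost no room for a union bound over $\binom ms$ straggler sets. A merged column carries about $k$ times as much randomness, and $s$ stragglers can prevent only $s$ of the groups from merging. This is the main idea of the construction.

\subsection{Optimality of Path Code}

\begin{theorem}\label{thm:path}\emph{(Zero--one optimum codes)}
There is an absolute constant $C$ such that, for all $s\ge1$ and $n\ge Cs$, there is an optimum strategy $\M\in\{0,1\}^{m\times n}$ with at most $Cs\log(n/s)$ ones in each row. For $s\ge3$, the path code has these properties with probability tending to $1$ as $n/s\to\infty$, uniformly in $s$.
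\end{theorem}

For $s=1$ we use the all-ones $1$-diagonal code~\cite[Corollary 1]{wang}. It satisfies \eqref{eq:dist} because the first and last nonzero entries of $c$ produce two nonzero entries of $\M c$.

Now let $s\ge2$. In the analysis of the path code, asymptotic notation refers to $\rho\to\infty$ with $\Lambda$ fixed, uniformly in $s$. The definitions give
\begin{equation}\label{eq:sizes}
ks/2\le D\le ks,\qquad P=(1+o(1))g=(1+o(1))\frac nk,\qquad s\log^3\rho=o(P).
\end{equation}
In particular $D\to\infty$, $D=o(P)$ and $P\le n$. Since $s\log\rho\le2D/\Lambda$, we also have
\begin{equation}\label{eq:logs}
\log n\le s\log\rho\le\frac{2D}{\Lambda},\qquad \log\binom ms\le s\log\big(e(\rho+1)\big)\le\frac{4D}{\Lambda}.
\end{equation}

The first step establishes \eqref{eq:dist} for vectors that involve few blocks.

\begin{lemma}\label{lm:few}\emph{(Few blocks)}
Let $\mathcal E$ be the event that $\|\M c\|_0\ge s+1$ for every $c$ with $1\le\|c\|_0\le2ks$. Then $\Pr(\mathcal E)=1-o(1)$ for $s\ge3$, and $\Pr(\mathcal E)\ge e^{-8}-o(1)$ for $s=2$.
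\end{lemma}

Fix a set $U$ of $n$ responding workers, and let $\sigma\le s$ be the number of straggling link workers. Cutting the groups at these links produces $N=g+1+\sigma$ runs. The number of responding shared workers is $P-(s-\sigma)=N$ as well. Restrict the merged columns of the runs to these workers, and call the results the \emph{run vectors}. The vector $\M c$ vanishes on all responding link workers exactly when $c_{j+1}=-c_j$ along every run. Therefore
\begin{equation}\label{eq:reduce}
\M^U\text{ is invertible}\iff\text{the $N$ run vectors in $\Z^N$ are linearly independent.}
\end{equation}

Call a regular group \emph{intact} if all its link workers respond. Call every other group, including the last one, \emph{damaged}. The damaged groups contain at most $2s+1$ runs and at most $(s+2)k\le2ks$ blocks. A dependency among their run vectors would give a nonzero $c$ with $\|c\|_0\le 2ks$ and $\|\M c\|_0\le s$. Hence, on $\mathcal E$, the damaged run vectors are linearly independent for every $U$.

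It remains to show that the intact groups complete them to a basis. Put $\varepsilon=10^{-3}$, and call $z\in\R^P$ \emph{almost constant} if at least $(1-\varepsilon)P$ of its entries are equal.

\begin{lemma}\label{lm:const}\emph{(Almost constant vectors)}
Fix at least $g-s$ regular groups. The probability that some nonzero almost constant vector is orthogonal to all their merged columns is at most $ne^{-D/32}$.
\end{lemma}

For the other normal vectors we use the method of Kahn, Koml\'os and Szemer\'edi~\cite{kks}. It rests on an argument of Hal\'asz~\cite{halasz} and was developed further in~\cite{taovu,bvw}. The next two lemmas are versions of its two steps. We claim no novelty for them, but we prove them in the form needed here. A subspace of $\R^N$ is \emph{rational} if it is spanned by integer vectors.

\begin{lemma}\label{lm:compare}\emph{(Comparison)}
Let $J\ge2$ be an integer and $b_0,\ldots,b_L\in\Z^N$. Put
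\[
X=b_0+\sum_{a=1}^L\xi_ab_a,\qquad Y=\sum_{a=1}^L\eta_ab_a,
\]
where the $\xi_a$ are independent and uniform on $\{0,1\}$, and the $\eta_a$ are independent, each the difference of two independent Poisson variables of mean $1/(8J^2)$. If $V$ is a rational subspace and $b_a\notin V$ for more than $8J^3$ indices $a\ge1$, then $\Pr(X\in V)\le(2/J)\Pr(Y\in V)$.
\end{lemma}

\begin{lemma}\label{lm:swap}\emph{(Swapping)}
Let $X,Y$ be random vectors in $\Z^N$, and let $F$ be a rational subspace. Let $\mathcal V$ be a family of proper rational subspaces that is closed under taking rational subspaces. Let $d\ge1$ be an integer, $\theta>0$ and $K\ge2$. Assume that
\begin{enumerate}
\item[(a)] $\Pr(X\in W)\le\theta$ and $\Pr(Y\in W)\le\theta$ for every subspace $W$ with $\dim W\le\dim F+d$;
\item[(b)] $\Pr(Y\in V)\ge K\Pr(X\in V)$ for every $V\in\mathcal V$ with $\Pr(X\in V)>\theta$.
\end{enumerate}
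Then the span of $F$ and $N-\dim F$ independent copies of $X$ belongs to $\mathcal V$ with probability at most $N\theta+N2^N(K-1)^{-d}$.
\end{lemma}

Together these lemmas give the following estimate.

\begin{lemma}\label{lm:complete}\emph{(Completion)}
There is an absolute constant $c_1>0$, independent of $\Lambda$, such that for all sufficiently large $\rho$ and every $U$ with $|U|=n$,
\[
\Pr\big(\text{the damaged run vectors are linearly independent and $\M^U$ is singular}\big)\le3ne^{-c_1D}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Fix $\Lambda=\max\{128,12/c_1\}$. By Lemma~\ref{lm:complete} and \eqref{eq:logs}, the probability that $\mathcal E$ holds and some $\M^U$ is singular is at most
\[
3n\binom ms e^{-c_1D}\le3e^{6D/\Lambda-c_1D}\le3e^{-c_1D/2}=o(1).
\]
The number of blocks held by a shared worker is at most one plus a binomial variable with parameters $g$ and $D/P$, whose mean is at most $D$. By the Chernoff bound, all shared workers hold at most $2D+1=O(s\log\rho)$ blocks, except with probability $ne^{-D/3}=o(1)$. Link workers hold two blocks, and the load is always $n(s+1)$.

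By Lemma~\ref{lm:few}, all the required properties hold with probability $1-o(1)$ if $s\ge3$, and with probability at least $e^{-8}-o(1)$ if $s=2$. Both are positive once $\rho$ exceeds an absolute constant.
\end{proof}

\section{Random Code: Any Number of Stragglers}

By Theorem~\ref{thm:limits}, the coefficient set must grow when $s/n$ is large. In this regime the columns are dense, and we obtain the extra randomness from the coefficients instead of from link workers.

\begin{definition}\emph{($q$-coin code)}
Choose the support of each column independently and uniformly among the $(s+1)$-subsets of $[m]$. Let each entry on the support be, independently, one plus the number of heads in $q$ tosses of a fair coin.
\end{definition}

\begin{theorem}\label{thm:all}\emph{(All parameters)}
There is an absolute constant $C'$ such that, for all $n,s\ge1$, there is an optimum strategy whose nonzero entries are positive integers at most $(m/n)^{C'}$.
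\end{theorem}

The proof uses Theorem~\ref{thm:path} when $n\ge Cs$, a Reed--Solomon code when $n$ is bounded or $m>n^2$, and the $q$-coin code otherwise. Let $q^*(n,s)$ be the least size of the coefficient set of an optimum strategy. For all $n\ge2$ and $s\ge1$, Theorems~\ref{thm:limits} and~\ref{thm:all} give
\[
\sqrt{\frac{m}{3n}}\ \le\ q^*(n,s)\ \le\ \Big(\frac mn\Big)^{C'}.
\]
Thus, for $n\ge 2$, a bounded coefficient set is possible exactly when $s=O(n)$.

\begin{remark}\label{rem:scope}
The constants $C$ and $C'$ from our proofs are far too large for practical cluster sizes, and their best values remain open. We give no efficient test that a sampled matrix is optimum, and no useful bound on condition numbers. Decoding with a precomputed inverse of $\M^U$ costs $O(rn)$ operations; we do not claim the $O(rs)$ decoding time of the diagonal code. Finally, although the total load is optimum, our bound for the busiest worker of the path code exceeds the bound $s+1$ of the diagonal code by a factor $O(\log(n/s))$.
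\end{remark}

\appendix

Several proofs use the following way of sampling the path code. Within each group, give every slot $a$ an ordered pair $(v_a,v_a')$ of shared workers, its \emph{candidates}. Choose these uniformly, subject to all candidates in the group being distinct. This is possible because a group has at most $2ks=o(P)$ slots. Then let an independent fair coin send each slot to one of its candidates. By symmetry, the result is a uniformly random injection. Pairings of this kind are a standard device for random vectors of fixed weight; see, e.g., \cite{fjls}.

\subsection{Proof of Theorem~\ref{thm:limits}}

By \eqref{eq:dist}, two different columns agree in at most $n-1$ rows. Hence there are at most $nm+n(n-1)^2$ triples $(i,j,j')$ with $m_{ij}=m_{ij'}$. A row with $w_i$ nonzero entries contributes at least $w_i^2/q+(n-w_i)^2$ such triples. We have $\sum_iw_i=n(s+1)$ and $\sum_i(n-w_i)=n(n-1)$, so the Cauchy--Schwarz inequality gives
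\[
\frac{n^2(s+1)^2}{qm}+\frac{n^2(n-1)^2}{m}\le nm+n(n-1)^2.
\]
Equivalently, $n(s+1)^2/q\le m^2+s(n-1)^2=(s+1)(n^2+s)$. This is the first bound. For $q=1$ it reads $s(n-1)\le n(n-1)$.

Next take any two columns. Both are nonzero in at least $m-2(n-1)$ rows, and there the ratio of their entries takes at most $q^2-q+1$ values. By \eqref{eq:dist}, each value occurs at most $n-1$ times. Thus $m\le(q^2+2)(n-1)\le3q^2n$.

Finally, suppose the two supports share exactly $s$ rows, so that their union has size $s+2$. A repeated ratio would give a combination of the two columns with at most $s$ nonzero entries. Hence the $s$ ratios are distinct, and $s\le q^2-q+1$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lm:few}}

Let $T$ be the support of $c$, let $\tau=|T|$, and put $\tau_0=\lceil\log^3\rho\rceil$. The case $\tau=1$ holds by construction.

\textbf{Case 1:} $2\le\tau\le\tau_0$. Fix $T$, and suppose it meets $\gamma$ groups. Reveal the workers of its at most $\tau s$ slots one at a time. Call a slot a \emph{collision} if its worker was taken by an earlier slot of $T$. Given the past, this has probability at most
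\[
\frac{\tau s}{P-2ks}\le p:=\frac{2\tau_0s}{P}=O\Big(\frac{\tau_0k}{\rho}\Big).
\]
Let $\chi$ be the number of collisions. The columns in $T$ have $\tau(s+1)$ ones. At most $\tau-\gamma$ link workers hold two blocks of $T$. A shared worker that holds $i\ge2$ blocks of $T$ accounts for $i-1$ collisions and for $i\le2(i-1)$ ones. So at least $\tau(s+1)-2(\tau-\gamma)-2\chi$ workers hold exactly one block of $T$, and $\M c$ is nonzero at each of them. Consequently, $\|\M c\|_0\le s$ forces
\begin{equation}\label{eq:coll}
\chi\ge\gamma+\left\lfloor\frac{(\tau-1)(s-1)}2\right\rfloor.
\end{equation}

Suppose $(\tau,s)\ne(2,2)$. Then $(\tau-1)(s-1)\ge2$, so the floor is at least $(\tau-1)(s-1)/3\ge\tau s/12$. Thus \eqref{eq:coll} has probability at most $2^{\tau s}p^{\gamma+\tau s/12}$. There are at most $n^\gamma(2k\tau_0)^\tau$ sets $T$ with the given $\tau$ and $\gamma$. Using $np\le3\tau_0ks$, $\gamma\le\tau$ and $s\le2^s$, their total contribution is at most
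\[
(3\tau_0ks)^\tau(2k\tau_0)^\tau2^{\tau s}p^{\tau s/12}\le\big(24k^2\tau_0^2p^{1/12}\big)^{\tau s}.
\]
The base is $o(1)$, so the sum over all $\tau\ge2$ and $\gamma\le\tau$ is $o(1)$.

Suppose $(\tau,s)=(2,2)$. Slots of one group never collide, so \eqref{eq:coll} requires $\gamma=2$ and $\chi=2$. This means that end blocks of two different groups receive the same two shared workers. Reveal the groups in turn. Each of the two end blocks of a new group receives a uniformly distributed set of two workers, which has to avoid at most $2g$ earlier sets. Hence no such coincidence occurs with probability at least
\[
\left(1-4g\Big/\binom P2\right)^{g}=e^{-8}+o(1).
\]

\textbf{Case 2:} $\tau_0<\tau\le2ks$. Put $h=\lfloor\tau_0s/4\rfloor$. Then $ks\log\rho=o(h)$ and $h=o(P)$. Fix $T$. It has at least $\tau(s-1)\ge2h$ slots. Reveal the candidates of $2h$ of them in order, and call a slot \emph{fresh} if neither of its candidates has appeared before. Given the past, a slot fails to be fresh with probability $O(h/P)=o(1)$. So at least $h$ slots are fresh, except with probability $4^h\,o(1)^h\le2^{-h}$.

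Select $h$ fresh slots. Condition on all candidates and on all coins except those of the selected slots. For a selected slot $a$, let $R_a\in\R^T$ be the row of worker $v_a$, restricted to $T$. The selected candidate pairs are disjoint, so $R_a$ depends only on the coin of $a$. Thus the $R_a$ are independent, and each takes two equally likely values that differ by a unit vector.

Suppose some $c$ with support $T$ has $\|\M c\|_0\le s$. Then all but at most $s$ of the $R_a$ are orthogonal to $c$. Their span contains no unit vector, and it has a basis consisting of fewer than $\tau$ of the $R_a$. Since $s+\tau=o(h)$, there are $2^{o(h)}$ choices for the exceptional indices and the basis indices. Fix a choice and condition on the basis rows. If their span contains no unit vector, each remaining row lies in it with probability at most $1/2$. The failure probability for $T$ is therefore at most
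\[
2^{-h}+2^{o(h)}2^{-(h-s-\tau)}=2^{-(1-o(1))h}.
\]
The number of sets $T$ is at most $(en/(2ks))^{2ks}\le\rho^{2ks}=2^{o(h)}$, so Case 2 contributes $o(1)$. Combining the two cases proves the lemma.\hfill$\square$

\subsection{Proof of Lemma~\ref{lm:const}}

First fix a vector $z$ that takes one value outside a set $B$ and differs from that value everywhere on $B$, where $1\le u=|B|\le\varepsilon P$. Let $Z$ be the merged column of a regular group. Reveal the first candidates $v_a$ of its $D$ slots. Some $v_a$ lies in $B$ with probability at least $1-e^{-uD/P}\ge\frac12\min\{1,uD/P\}$. For the first such slot, $v_a'\notin B$ with conditional probability at least $1-\varepsilon P/(P-D)\ge1/2$. In that case, flipping the coin of $a$ changes $\langle z,Z\rangle$. Hence
\begin{equation}\label{eq:hit}
\Pr(\langle z,Z\rangle\ne0)\ge\tfrac18\min\{1,uD/P\}.
\end{equation}

Now suppose a nonzero almost constant vector is orthogonal to all the given merged columns. Choose one, $z$, whose exceptional set $B$ is smallest. By \eqref{eq:sum}, $u=|B|\ge1$. The vectors that are constant outside $B$ form a space of dimension $u+1$. Within it, those orthogonal to the given columns form a line: otherwise one more linear condition would produce a nonzero solution with a smaller exceptional set. Thus some $u$ of the columns determine $z$ up to scaling.

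There are at most $\binom Pu^2$ choices for $B$ and these columns. At least $g-s-u\ge P/2$ other columns remain, and they are independent of the chosen ones. By \eqref{eq:hit}, the probability in question is at most
\[
\sum_{1\le u\le\varepsilon P}\binom Pu^2\exp\big(-\min\{P,uD\}/16\big).
\]
By \eqref{eq:logs} and $\Lambda\ge128$, we have $\binom Pu^2\le n^{2u}\le e^{uD/32}$. We also have $\binom Pu^2\le(e/\varepsilon)^{2\varepsilon P}\le e^{P/32}$. So each term is at most $\exp(-\min\{P,uD\}/32)\le e^{-D/32}$, and there are at most $n$ terms.\hfill$\square$

\subsection{Proof of Lemma~\ref{lm:compare}}

Let $H$ be an integer matrix with $\ell$ rows and kernel $V$. On the torus $\mathbb T=(\R/\Z)^\ell$, with Haar probability measure $|\cdot|$, define
\[
f(\omega)=\sum_{a=1}^L\sin^2\big(\pi\langle\omega,Hb_a\rangle\big).
\]
We have $|\mathbb Ee^{2\pi ix\xi_a}|=|\cos\pi x|\le e^{-\sin^2(\pi x)/2}$ and
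\begin{equation}\label{eq:char}
\mathbb Ee^{2\pi ix\eta_a}=e^{-\sin^2(\pi x)/(2J^2)}.
\end{equation}
Fourier inversion for the integer vectors $HX$ and $HY$ gives
\[
\Pr(X\in V)\le\int_{\mathbb T}e^{-f/2},\qquad\Pr(Y\in V)=\int_{\mathbb T}e^{-f/(2J^2)}.
\]

For $u\ge0$, let $E(u)=\{f\le u\}$, a compact set containing $0$. The function $\sqrt f$ is subadditive, by $|\sin(x+y)|\le|\sin x|+|\sin y|$ and Minkowski's inequality. Hence the $J$-fold sumset of $E(u)$ lies in $E(J^2u)$. Each nonzero $Hb_a$ contributes $1/2$ to the mean of $f$, so this mean exceeds $4J^3$. It follows that $|E(J^2u)|<1$ for $u\le4J$.

Macbeath's theorem~\cite{macbeath} states that $|E+E'|\ge\min\{1,|E|+|E'|\}$ for nonempty compact subsets $E,E'$ of a torus. Therefore $|E(J^2u)|\ge J|E(u)|$ for $u\le4J$, and
\[
\int_{f\le4J}e^{-f/2}=\int_0^\infty\tfrac12e^{-u/2}\,|E(\min\{u,4J\})|\,du\le\frac1J\int_0^\infty\tfrac12e^{-u/2}\,|E(J^2u)|\,du=\frac1J\Pr(Y\in V).
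\]
Where $f>4J$, we have $e^{-f/2}\le e^{-J}e^{-f/4}\le J^{-1}e^{-f/(2J^2)}$. This region also contributes at most $\Pr(Y\in V)/J$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lm:swap}}

Let $X_1,X_2,\ldots$ be the copies of $X$. Put $V_i=F+\operatorname{span}(X_1,\ldots,X_i)$ and $\mu(V)=\Pr(X\in V)$. If the final span belongs to $\mathcal V$, it is proper, so there is a first $i\ge0$ with $X_{i+1}\in V_i$. For this $i$ we have $V_i\in\mathcal V$ and $\dim V_i=\dim F+i$. There are at most $N$ possible values of $i$; fix one.

The event that $\mu(V_i)\le\theta$ and $X_{i+1}\in V_i$ has probability at most $\theta$. It remains to bound $\sum_V\Pr(V_i=V)$, where $V$ ranges over the members of $\mathcal V$ that contain $F$, have dimension $\dim F+i$, and satisfy $\mu(V)>\theta$. By (a), such $V$ exist only if $i>d$.

Fix such a $V$. Let $Y_1,\ldots,Y_d$ be independent copies of $Y$, independent of the $X_j$. By (a) and (b), they all lie in $V$ and are linearly independent modulo $F$ with probability at least
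\[
(\Pr(Y\in V)-\theta)^d\ge\big((K-1)\mu(V)\big)^d.
\]
Suppose this happens and $V_i=V$. By basis exchange, there is a set $I\subseteq[i]$ of size $d$ such that $V$ equals
\[
V_I':=F+\operatorname{span}(Y_1,\ldots,Y_d)+\operatorname{span}(X_j:j\in[i]\setminus I).
\]
The vectors $X_j$ with $j\in I$ also lie in $V$. For each fixed $I$ they are independent of $V_I'$, so
\[
\Pr(V_i=V)\,\big((K-1)\mu(V)\big)^d\le\sum_I\Pr(V_I'=V)\,\mu(V)^d.
\]
Cancel $\mu(V)^d$ and sum over $V$. This gives $\sum_V\Pr(V_i=V)\le\binom id(K-1)^{-d}\le2^N(K-1)^{-d}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lm:complete}}

The set of intact groups depends only on $U$, and it has at least $g-s$ members. Identify $\R^N$ with the vectors in $\R^P$ that vanish on the straggling shared workers. Let $\mathcal V$ be the family of rational subspaces of $\R^N$ that are orthogonal to some $z\in\R^N$ which, as a vector in $\R^P$, is not almost constant. These subspaces are proper, and the family is closed under taking rational subspaces.

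If $\M^U$ is singular, then by \eqref{eq:reduce} some nonzero $z\in\R^N$ is orthogonal to all run vectors. As a vector in $\R^P$, it is orthogonal to the merged columns of all intact groups. By Lemma~\ref{lm:const}, outside an event of probability $ne^{-D/32}$, it follows that the span of the run vectors belongs to $\mathcal V$.

Condition on the damaged groups, and suppose their run vectors are linearly independent. Let $F$ be their span, so $\dim F\le2s+1$. The other $N-\dim F$ run vectors are independent copies of a random vector $X$. Given the candidates of a regular group,
\[
X=b_0+\sum_{a=1}^D\xi_ab_a,\qquad b_a=\pm(e_{v_a}-e_{v_a'}),
\]
where $e_v$ is read as $0$ if worker $v$ straggles. Let $Y=\sum_a\eta_ab_a$, with the same distribution of candidates and with $\eta_a$ as in Lemma~\ref{lm:compare}. We apply Lemma~\ref{lm:swap} with
\[
J=2^{20},\qquad K=J/4,\qquad d=\lfloor N/8\rfloor,\qquad\theta=e^{-c_1D}.
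\]
To define $c_1$, let $\beta<1$ be the maximum of $1/2$ and the largest point probability of $\eta_a$. Put $c_1=\min\{\varepsilon/8,\ \log(2/(1+\beta))\}$. This constant does not depend on $\Lambda$.

\textbf{Condition (a).} We adapt an argument of Odlyzko~\cite{odlyzko}. Let $\dim W\le\dim F+d$. There is a set $Q$ of $N-\dim W\ge0.8P$ responding shared workers whose unit vectors are linearly independent modulo $W$. Call a slot \emph{useful} if both its candidates lie in $Q$. Since $D=o(P)$, each slot is useful with probability at least $1/2$, given the earlier candidates.

The vectors $b_a$ of the useful slots have disjoint supports inside $Q$, so they are linearly independent modulo $W$. Fix the candidates and the variables of all other slots. Then at most one assignment of the useful variables puts $X$ in $W$, and the same holds for $Y$. If $\nu$ denotes the number of useful slots, both probabilities are at most
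\[
\mathbb E\beta^{\nu}\le\Big(\frac{1+\beta}2\Big)^D\le\theta.
\]

\textbf{Condition (b).} Let $V\in\mathcal V$ be orthogonal to a vector $z$ that is not almost constant. Call a slot \emph{active} if $z_{v_a}\ne z_{v_a'}$. For an active slot, $b_a\notin V$. Given the earlier candidates and $v_a$, at least $\varepsilon P-2D$ available workers have a value of $z$ different from $z_{v_a}$. So each slot is active with conditional probability at least $\varepsilon/2$. If $\nu'$ is the number of active slots, then
\[
\Pr(\nu'\le8J^3)\le2^{8J^3}\,\mathbb E2^{-\nu'}\le2^{8J^3}e^{-\varepsilon D/4}\le\theta/2
\]
for large $\rho$, because $D\to\infty$. Apply Lemma~\ref{lm:compare} conditionally on the candidates and average. This gives
\[
\Pr(X\in V)\le\frac2J\Pr(Y\in V)+\frac\theta2,
\]
which implies (b) with $K=J/4$.

Finally, $K-1\ge2^{17}$, so $2^N(K-1)^{-d}\le2^{-N}\le\theta$ for large $\rho$. By Lemma~\ref{lm:swap}, the probability in the statement is at most $ne^{-D/32}+2N\theta\le3ne^{-c_1D}$.\hfill$\square$

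\subsection{Proof of Theorem~\ref{thm:all}}

By Theorem~\ref{thm:path} we may assume $s>n/C$. Put $R=m/n>1+1/C$. It suffices to bound the entries by $C_2R^{C_2}$ for an absolute constant $C_2$, because every constant is then at most a fixed power of $R$.

Take a prime $p$ with $m\le p<2m$ and a systematic Reed--Solomon code of length $m$ and dimension $n$ over $\mathbb F_p$. Lift the transpose of its generator matrix to $\{0,\ldots,p-1\}$. All maximal minors are nonzero modulo $p$, and every column has $n-1$ zeros, so the lifted matrix is optimum. Its entries are below $2nR$. This settles the cases in which $n$ is bounded or $R>n$.

From now on $R\le n$ and $n$ exceeds a suitable absolute constant. In this proof $o(1)$ refers to $n\to\infty$, uniformly in $s$. Put
\[
\delta=\frac1{8(C+1)},\qquad J=\big\lceil4(8eR)^{1/\delta}\big\rceil,\qquad q=2J^4,
\]
and let $\M$ be the $q$-coin code. Its load is $n(s+1)$ and its entries are at most $q+1$, so we only need to show that it has threshold $n$ with positive probability.

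We use the following facts. The density $(s+1)/m$ is at least $8\delta$. Every point probability of a nonzero entry is at most $q^{-1/2}\le1/J$. There are at most $(eR)^n$ sets of at most $n$ rows. A hypergeometric variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$~\cite{hoeffding}.

For $|U|=n$, call a column \emph{light} if it has fewer than $4\delta n$ nonzero entries in $U$, and \emph{heavy} otherwise. Each of the properties in Steps 1--3 holds with probability $1-o(1)$.

\textbf{Step 1: every $U$ has at most $\delta n$ light columns.} For fixed $U$, the columns are light independently, each with probability at most $e^{-\delta n}$. The failure probability is at most $(eR)^n2^ne^{-\delta^2n^2}=o(1)$.

\textbf{Step 2: $\|\M c\|_0\ge s+1$ whenever $1\le\|c\|_0\le\delta n$.} Except with probability $n^2e^{-\delta(n-1)}$, the support of each column contains at least $3\delta n$ of the $n-1$ zero positions of every other column. Condition on supports with this property.

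Suppose $c$ has support $T$ with $2\le|T|\le\delta n$, and $\|\M c\|_0\le s$. At least $s+1+3\delta n$ rows have a nonzero restriction to $T$, so $\lceil3\delta n\rceil$ of these restrictions are orthogonal to $c$. Their span contains no unit vector of $\R^T$ and has a basis of at most $\delta n$ of them. There are at most $2^n(eR)^n2^n$ choices for $T$, these rows, and the basis.

Condition on the basis rows. Each of the at least $2\delta n$ other chosen rows has a random entry in $T$. Given its other entries, at most one value of that entry puts the row in a span without unit vectors. The rows are independent, so the failure probability is at most $(4eR)^nJ^{-2\delta n}=o(1)$.

\textbf{Step 3: every set of at most $(1-3\delta)n$ rows is linearly independent.} Consider a minimal dependent set of $u\le(1-3\delta)n$ rows. Its dependency $z$ has $u$ nonzero entries and is determined up to scaling by some $u-1$ columns. Fix the rows and condition on these columns.

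Each of the at least $3\delta n$ other columns has a support that misses the $u$ rows with probability at most $(1-8\delta)^u$. If the support meets them, the column is orthogonal to $z$ with probability at most $1/J$. So each of these columns is orthogonal to $z$ with probability at most $\min\{1-4\delta,\ e^{-8\delta u}+1/J\}$.

Since $m\le n^2$, the values $u\le\sqrt n$ contribute at most $n\cdot n^{3\sqrt n}e^{-12\delta^2n}=o(1)$. For $u>\sqrt n$ we have $e^{-8\delta u}\le1/J$, because $J$ is bounded by a fixed polynomial in $n$. These values contribute at most $(2eR)^n(2/J)^{3\delta n}=o(1)$.

\textbf{Step 4: completion.} Fix $U$. Let $\mathcal V$ consist of the rational subspaces of $\R^U$ that are orthogonal to some vector with more than $(1-3\delta)n$ nonzero entries. Suppose the three properties hold and $\M^U$ is singular. Then there are at most $\delta n$ light columns, their restrictions to $U$ are linearly independent by Step 2, and the column span of $\M^U$ belongs to $\mathcal V$ by Step 3. We bound the probability of these three consequences.

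Condition on the set of light columns and on their values, and suppose the first two consequences hold. Let $F$ be the span of the light columns restricted to $U$. The restricted heavy columns are independent copies of
\[
X=\sum_{i\in B}\Big(1+\sum_{a=1}^q\xi_{ia}\Big)e_i,
\]
where the random support $B\subseteq U$ always has $|B|\ge4\delta n$. With the same distribution of $B$, let $Y=\sum_{i\in B}\sum_{a=1}^q\eta_{ia}e_i$. We apply Lemma~\ref{lm:swap} with $N=n$, $d=\lceil\delta n\rceil$, $\theta=J^{-\delta n}$ and $K=J/2$.

By \eqref{eq:char}, every point probability of $\sum_a\eta_{ia}$ is at most
\[
\int_{-1/2}^{1/2}e^{-J^2\sin^2\pi x}\,dx\le\int_{\R}e^{-4J^2x^2}\,dx\le\frac1J.
\]
If $\dim W\le\dim F+d\le3\delta n$, then at least $\delta n$ of the vectors $e_i$, $i\in B$, are linearly independent modulo $W$. Given $B$ and the other coordinates, at most one choice of these coordinates puts $X$, or $Y$, in $W$. This proves (a).

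If $V\in\mathcal V$, then $B$ meets the support of a normal vector of $V$. So $e_i\notin V$ for some $i\in B$, and this vector occurs $q>8J^3$ times in the sums defining $X$ and $Y$. Lemma~\ref{lm:compare}, averaged over $B$, proves (b).

Since $K-1\ge J/4$ and $(J/4)^\delta\ge8eR$, Lemma~\ref{lm:swap} bounds the probability for this $U$ by
\[
nJ^{-\delta n}+n2^n(J/4)^{-\delta n}\le2n(4eR)^{-n}.
\]
Summing over the at most $(eR)^n$ sets $U$ gives $2n4^{-n}=o(1)$. Hence the $q$-coin code is optimum with probability $1-o(1)$.\hfill$\square$

\end{document}
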